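\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The speciation partition determines the data}}
\author{Claude}
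\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each noise level, a diffusion model partitions $\R^d$ according to the class in which the reverse SDE is most likely to end. We ask whether this hard partition determines the data law, and prove two main results for $d\ge2$. First, suppose that an empty ball touches the support in exactly $d+1$ points, which come from two classes, span a generic simplex and satisfy a lower mass bound. Then the partition near the centre of the ball, at arbitrarily small noise, determines both classes everywhere in $\R^d$. A version for enclosing balls covers convex polytopal classes. Second, the laws determined by their partition contain an open and dense set in the weak topology, for any number of classes and without assumptions on regularity, separation or tails. Genericity is needed even for curved interfaces: a labelled triangle and a labelled trapezoid can have the same partition at all noise levels. Both proofs rest on a compactness principle for solutions of the heat equation that vanish on a complex hypersurface.
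\end{abstract}
\medskip
\noindent\textbf{Keywords:} diffusion models; speciation; Bayes partition; identifiability; nodal sets of the heat equation; Gaussian scale space.

\noindent\textbf{MSC 2020:} 35R30, 35K05, 32A60, 62H30, 60J60.

\section{Introduction}\label{sec:intro}

A trajectory of a score-based diffusion model selects the class of its endpoint long before it reaches the data. This phenomenon is known as \emph{speciation} \cite{Raya,Biroli,LiChen}. Bozorgnia \cite{Boz} describes it by a family of partitions of $\R^d$, one for each noise level $h$, in which a state is assigned to its most probable final class. For the exact score these are the Bayes partitions of the noised data. For two convexly separated classes he shows that the interface is an analytic graph, which tends to the bisector of the supports as $h\downarrow0$.

How much of the data does this description retain? The question matters because speciation is now used as a probe of the structure of data sets \cite{Semantic}. It also asks what a classifier of noisy data discloses when it reports only its decisions. One might expect it to disclose little. The limiting bisector sees only the parts of the supports that face each other, and none of the masses. At positive noise, the partition gives no value of the density or of the score. We show that it nevertheless determines, as a rule, the whole data law.

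\emph{Related work.} The direct problem is studied in \cite{Boz} and, for the probability-flow ODE, in \cite{Pierret}. A Bayes interface is a nodal set of a solution of the heat equation, so the inverse problem is one of reconstruction from zero crossings. Yuille and Poggio \cite{YP} obtained generic ``fingerprint'' theorems for filtered signals represented by polynomials. Hummel and Moniot \cite{HM} proved uniqueness when the gradient along the zero set is also given, and Meyer \cite{Meyer} found periodic counterexamples. The closest result is that of Allen and Kon \cite[Theorem 8]{AK}: in dimension one, the zero set determines an initial datum that is the second derivative of an exponentially decaying function. They expand at infinite noise, and the differences of classes that they can treat have zero mass and zero first moment. Stationary planar nodal sets were classified by Agranovsky and Quinto \cite{AQ}. Bourgain and Rudnick \cite{BR} used complexification and lattice points on spheres to show that a fixed curved hypersurface cannot be nodal for toral eigenfunctions of arbitrarily high frequency. We use both of their tools.

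\emph{The complex viewpoint.} By the Cauchy--Kovalevskaya theorem, infinitely many independent local solutions of the heat equation vanish on any small smooth piece of an interface. Rigidity comes from the complexification of the interface. Near a corner of the bisector, this hypersurface resembles the zero set of a sum of $d+1$ exponentials, which we show to be rigid. The difficulty is to pass to the limit, because the difference of two candidate solutions may oscillate ever faster and converge to zero after any normalization. We show that such oscillations travel along complex discs which cannot cross the nodal set (Proposition~\ref{prop:ray}), and that every one of these discs does cross it. This principle is in the spirit of Lewy's reflection method \cite{Lewy} and Zerner's continuation theorem \cite{Zerner}.

\emph{Main results.} Let $d\ge2$.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2.2em]
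\item \emph{One corner suffices.} If the supports of two classes have a generic corner (Definition~\ref{def:corner}), the partition determines both classes (Theorem~\ref{thm:corner}). Apart from a lower mass bound at $d+1$ points, the condition involves only the supports. It holds for almost every training set, for clusters with densities on balls around its points, and for data whose convex hull is a generic polytope with vertices in both classes (Corollary~\ref{cor:examples}).
\item \emph{An open and dense set of laws.} For any number of classes, the laws determined by their partition contain a weakly open and dense set (Theorem~\ref{thm:open}). Neither the law nor its competitors need have compact support or finite moments.
\end{enumerate}

Section~\ref{sec:setting} states the problem. Section~\ref{sec:exact} complexifies the interfaces, gives examples of non-uniqueness and treats the model simplex. Section~\ref{sec:compact} contains the compactness principle. The main results are proved in Sections~\ref{sec:corner} and~\ref{sec:generic}.

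\section{Setting and problem formulation}\label{sec:setting}

\paragraph{Notation.} Throughout, $d\ge2$. On $\C^N$, the product $\xi\cdot\eta=\sum\xi_j\eta_j$ is bilinear, $|\xi|$ is the Hermitian norm, and $B_R:=\{|\xi|<R\}$. The real ball with centre $a$ is $B(a,r)$, and $\gamma_h$ is the density of $N(0,h^2\mathrm I)$. A holomorphic function $H(\xi,\tau)$ is \emph{caloric} if $\partial_\tau H=\frac12\Delta_\xi H$. A zero of a function is \emph{regular} if the full gradient does not vanish there. Convergence of holomorphic functions is locally uniform.

\subsection{Data laws and Bayes cells}

A \emph{data law} with $K\ge2$ classes is a tuple $p=(\pi_1,\dots,\pi_K)$ of nonzero, mutually singular, positive measures on $\R^d$ with total mass one. The set $\mathcal P_K$ of data laws carries the topology of weak convergence of each $\pi_k$. It contains the mixtures with disjoint compact supports considered in \cite{Boz}. Mutual singularity says that the label is a function of the sample. Some such condition is needed, since adding one measure to all classes changes no decision.

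We work in data coordinates, where the noisy state is $y=X_0+hZ$ with $Z\sim N(0,\mathrm I)$. The posterior probabilities and the \emph{Bayes cells} are
\[
q_k(y,h):=\frac{\pi_k*\gamma_h(y)}{\sum_j\pi_j*\gamma_h(y)},\qquad
\mathcal B_k(h):=\Big\{y:\ q_k(y,h)>\max_{j\ne k}q_j(y,h)\Big\}.
\]
For compactly supported data, $q_k$ is the probability that the reverse SDE ends in class $k$ \cite[Theorem 3.1]{Boz}. We use this fact only for interpretation.

\subsection{Corners}

A lattice $\Z v_1\oplus\dots\oplus\Z v_d$ spanning $\R^d$ is \emph{generic} if the numbers $v_i\cdot v_j$, $i\le j$, are linearly independent over $\Q$. This property passes to sublattices of full rank and to dilates. A nondegenerate simplex $a_0,\dots,a_d$ is \emph{generic} if the vectors $a_i-a_0$ generate a generic lattice. Equivalently, its squared edge lengths are rationally independent. Almost every simplex is generic.

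\begin{definition}\label{def:corner}
Let $\Sigma:=\bigcup_j\supp\pi_j$. A sphere $\partial B(x_0,\varrho)$ is a \emph{corner} between the classes $k\neq l$ if:
\begin{enumerate}[label=(\alph*),nosep,leftmargin=2em]
\item $\Sigma$ misses the open ball (an \emph{inner} corner) or lies in the closed ball (an \emph{outer} corner);
\item $\Sigma$ meets the sphere exactly in the vertices $a_0,\dots,a_d$ of a generic simplex;
\item each $a_i$ lies in the support of only one class, and the classes that occur are exactly $k$ and $l$;
\item $(\pi_k+\pi_l)(B(a_i,r))\ge r^{\alpha}$ for some $\alpha>0$, all $i$ and all small $r$.
\end{enumerate}
\end{definition}

The centre of an inner corner is a vertex of the bisector. Condition (d) is the lower mass bound of \cite[Theorem 5.1(d)]{Boz}, imposed only at the contact points.

\subsection{Problem formulation}

\begin{problem}
Call $p\in\mathcal P_K$ \emph{determined} if no other law in $\mathcal P_K$ has the same cells $\mathcal B_k(h)$ for all $k$ and all $h>0$.
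\begin{enumerate}[label=\textbf{(\alph*)},nosep,leftmargin=2.2em]
\item Find a geometric condition under which $p$ is determined.
\item Decide whether this property is typical, and whether it survives perturbation of $p$.
\end{enumerate}
\end{problem}

\section{Exact structure: interfaces are complex nodal sets}\label{sec:exact}

\subsection{The caloric transform}

For a finite signed measure $\mu$ on $\R^d$ put
\begin{equation}\label{eq:F}
F_\mu(\xi,\tau):=\int e^{\xi\cdot a+\tau|a|^2/2}\,\mu(\mathrm da),\qquad\text{so that}\qquad
\mu*\gamma_h(y)=\gamma_h(y)\,F_\mu\big(y/h^2,-1/h^2\big).
\end{equation}
Write $\HH_T:=\C^d\times\{\re\tau<-T\}$. The function $F_\mu$ is caloric on $\HH_0$, is entire if $\mu$ has compact support, and determines $\mu$. Convergence in $\mathcal P_K$ implies convergence of each $F_{\pi_k}$ on $\HH_0$. We identify $(y,h)$ with the real point $(y/h^2,-1/h^2)$. Moving the origin to $x$ replaces $H(\xi,\tau)$ by $e^{-x\cdot\xi+\tau|x|^2/2}H(\xi-\tau x,\tau)$. This operation preserves caloric functions on $\HH_T$, so we may choose the origin freely.

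A real regular zero of $F_{\pi_k-\pi_l}$ with $\tau<0$ is \emph{visible} if $q_k>q_j$ there for all $j\ne k,l$.

\begin{lemma}\label{lem:cells}
Suppose that $p,p'\in\mathcal P_K$ have the same Bayes cells near a visible zero of $F_\mu$, where $\mu:=\pi_k-\pi_l$. Put $\nu:=\pi_k'-\pi_l'$. Then $F_\nu$ vanishes at that zero. If moreover $\nu=c\mu$, then $c>0$, $\pi_k'=c\pi_k$ and $\pi_l'=c\pi_l$.
\end{lemma}

\begin{proof}
The zero is a limit of points $(y,h)$ of cell $k$, where $F_\nu>0$, and of points of cell $l$, where $F_\nu<0$. This gives the first claim and the sign of $c$. The rest is uniqueness of the Jordan decomposition.
\end{proof}

Not every law is determined. If $\pi_1$ lives in an open half-space and $\pi_2$ is its mirror image, the cells are the two half-spaces, whatever $\pi_1$ is. If all classes share an independent coordinate, the cells do not depend on its law. The next example is of neither kind.

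\begin{proposition}[A triangle and a trapezoid]\label{prop:trapezoid}
The uniform law on three points with classes $\{(1,0),(0,1)\}$ and $\{(-1,0)\}$, and the uniform law on four points with classes $\{(2,1),(1,2),(-1,2)\}$ and $\{(-2,1)\}$, have the same Bayes cells at every noise level.
\end{proposition}

\begin{proof}
Each set lies on a circle about the origin, so $\tau$ contributes only a positive factor to \eqref{eq:F}. Moreover,
\[
\big(e^{\xi_1}+e^{\xi_2}-e^{-\xi_1}\big)\cdot2e^{\xi_2}\cosh\xi_1
=e^{2\xi_1+\xi_2}+e^{\xi_1+2\xi_2}+e^{-\xi_1+2\xi_2}-e^{-2\xi_1+\xi_2}.\qedhere
\]
\end{proof}

\subsection{Continuation of zeros}

The next two lemmas carry information from the observed interface to complex points and to $\tau\ge0$.

\begin{lemma}\label{lem:spread}
Let $f$ be holomorphic on a domain $\Omega\subset\C^N$. Suppose that its zero set $Z$ is connected, consists of regular zeros, and contains a real point $\zeta_0$. Let $f_n,g_n$ be holomorphic on open sets exhausting $\Omega$, with $f_n$ real at real points and $f_n\to f$. Suppose that $g_n$ vanishes at the real zeros of $f_n$ in a fixed neighbourhood of $\zeta_0$. Then for each compact $L\subset\Omega$ and all large $n$, $g_n$ vanishes at all zeros of $f_n$ in $L$.
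\end{lemma}

\begin{proof}
Choose a connected, relatively compact open set $Z'\subset Z$ containing $\zeta_0$ and $Z\cap L$. Take a tubular neighbourhood of $Z'$ made of small complex normal discs. By Rouch\'e's theorem, for large $n$ each disc contains exactly one zero of $f_n$, and this zero is simple. These zeros form a connected complex manifold, which contains all zeros of $f_n$ in $L$. Its real points near $\zeta_0$ form a hypersurface of $\R^N$, and hence a set of uniqueness for holomorphic functions on it.
\end{proof}

\begin{lemma}[Beyond infinite noise]\label{lem:beyond}
Let $\mu,\nu$ have compact support. If $F_\nu$ vanishes at the real regular zeros of $F_\mu$ with $\tau<0$, then it vanishes at all real regular zeros of $F_\mu$.
\end{lemma}

\begin{proof}
Let $\zeta_0$ be a real regular zero, and let $V$ be the irreducible component of $\{F_\mu=0\}\subset\C^{d+1}$ through it. There is an entire function $A$ with divisor $V$. Since $V$ is invariant under conjugation, $\overline{A(\bar\zeta)}=A(\zeta)e^{\varphi(\zeta)}$ with $\varphi$ entire. Replacing $A$ by $Ae^{\varphi/2}$ makes it real on $\R^{d+1}$. It changes sign at $\zeta_0$.

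Suppose that $F_\nu\not\equiv0$ on $V$. The real points of $V$ with $\tau<0$ lie in $V\cap(\{F_\nu=0\}\cup\{\nabla F_\mu=0\})$, which has complex dimension at most $d-1$. They therefore have real dimension at most $d-1$ and do not disconnect $\R^d\times(-\infty,0)$. So we may assume $A\ge0$ for $\tau\le0$. The function $|F_\mu|\mathbf 1_{\{A<0\}}$ is then a continuous subsolution of the heat equation on $\R^{d+1}$. It vanishes for $\tau\le0$ and grows at most exponentially in $\xi$. By the maximum principle it is zero. Thus $F_\mu$ vanishes on a nonempty open set, a contradiction.
\end{proof}

\subsection{The model simplex}

\begin{lemma}\label{lem:lattice}
Let $\Lambda$ be a generic lattice, $b\in\C^d$ and $E\in\C$. The points $v\in\Lambda$ with $(b+v)\cdot(b+v)=E$ are affinely independent.
\end{lemma}

\begin{proof}
Write the points as $\sum k_iv_i$ with $k\in\Z^d$. Let $(t_k)$ be a rational affine dependence among finitely many of them, so that $\sum t_k=0$ and $\sum t_kk=0$. On these points the form $\sum k_ik_j\,v_i\cdot v_j$ agrees with an affine function of $k$, so $t$ annihilates it. By genericity, $\sum t_kk_ik_j=0$ for all $i,j$. Hence each $(t_kk_i)_k$ is again a rational affine dependence. By induction $t$ annihilates all polynomials, so $t=0$.
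\end{proof}

Let $a_0,\dots,a_d$ be a generic simplex with $|a_i|=\varrho$, let $c_0,\dots,c_d\neq0$, and put
\[
P(\xi):=\sum_{i=0}^dc_ie^{a_i\cdot\xi},\qquad M:=\{\xi\in\C^d:\ P(\xi)=0\}.
\]
Let $v_j:=a_j-a_0$, let $(v_j^*)$ be the dual basis, and let $\mathsf T_j$ be translation by $2\pi iv_j^*$. These translations preserve $M$. All zeros of $P$ are regular, because the $a_i$ are affinely independent. Moreover, \emph{$M$ is connected}. Indeed, the map $z_j=e^{v_j\cdot\xi}$ makes $M$ a $\Z^d$-cover of the connected set $\{c_0+\sum c_jz_j=0\}\cap(\C^*)^d$. As $d\ge2$, this set contains a small loop around $\{z_j=0\}$ for each $j$, and these loops generate $\Z^d$.

\begin{proposition}[Rigidity of the model]\label{prop:model}
Let $\mathcal Y$ be a finite-dimensional space of entire functions that vanish on $M$. If $\mathcal Y$ is invariant under $\Delta,\mathsf T_1,\dots,\mathsf T_d$, then $\mathcal Y\subset\C P$. In particular, a finite sum of exponentials that is an eigenfunction of $\Delta$ and vanishes on $M$ is a multiple of $P$.
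\end{proposition}

\begin{proof}
Let $\psi\in\mathcal Y$ be a joint eigenvector of these commuting operators, with $\Delta\psi=E\psi$. Then $\psi=e^{b\cdot\xi}L(z)$ for some $b\in\C^d$ and a Laurent series $L$. Every frequency $\omega$ of $\psi$ satisfies $\omega\cdot\omega=E$. By Lemma~\ref{lem:lattice}, $L$ is a Laurent polynomial with affinely independent exponents. It is divisible by $c_0+\sum c_jz_j$, so its Newton polytope has the standard simplex as a Minkowski summand. This polytope is therefore a $d$-simplex with the same facet normals, and $L$ is a monomial times $c'_0+\sum c'_jz_j^n$ with $n\ge1$ and all $c_j'\neq0$. Divisibility gives
\[
c_0'\Big(-\sum_{j\ge1}c_jz_j/c_0\Big)^n+\sum_{j\ge1}c_j'z_j^n\equiv0 .
\]
The coefficient of $z_1^{n-1}z_2$ rules out $n\ge2$. Hence $\psi=ce^{b'\cdot\xi}P$. The equations $(a_i+b')\cdot(a_i+b')=E$ give $b'\cdot v_j=0$ for all $j$, so $\psi\in\C P$.

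If $\mathcal Y\not\subset\C P$, simultaneous triangularization now gives $\psi\in\mathcal Y\setminus\C P$ with
\[
\Delta\psi=\varrho^2\psi+\alpha P,\qquad\mathsf T_j\psi=\chi_j(\psi+\alpha_jP),\qquad\text{where }\mathsf T_jP=\chi_jP .
\]
Choose $b$ with $2\pi i\,b\cdot v_j^*=\alpha_j$. Then $\tilde\psi:=\psi-(b\cdot\xi)P$ is $e^{a_0\cdot\xi}$ times a Laurent series in $z$, and
\[
(\Delta-\varrho^2)\tilde\psi=\sum_ic_i(\alpha-2b\cdot a_i)e^{a_i\cdot\xi}.
\]
The frequencies $a_i$ cannot occur on the left, so $2b\cdot a_i=\alpha$ for all $i$. Thus $b=0$ and $\alpha=0$, and $\psi$ is a joint eigenvector, a contradiction. For the last assertion, take the span of the lattice translates of the given sum.
\end{proof}

\section{Compactness}\label{sec:compact}

\subsection{Concentration along isotropic discs}

Let $D\ge3$ and $\mathcal S:=\{e\in\C^D:\ |e|=1,\ e\cdot e=0\}$. Fix $R>0$ and put
\[
\delta(X):=R-|X|,\qquad\mathcal N(u):=\sup_{B_R}\delta\,|u| .
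\]
A sequence of holomorphic functions with $\mathcal N=1$ can tend to zero only if its maximum points approach $\partial B_R$. For harmonic functions, the following proposition restricts where this can happen.

\begin{proposition}\label{prop:ray}
Let $u_n,Q_n$ be holomorphic on $B_{2R}\subset\C^D$, with $\Delta u_n=0$, $Q_n\to Q$, and $u_n=0$ on $\{Q_n=0\}$. Suppose that $\mathcal N(u_n)=1$ is attained at points $X_n\to Re$, where $|e|=1$. Then $e\in\mathcal S$, and on the disc $|w|<R$ the function $w\mapsto Q(Re+w\bar e)$ either has no zeros or vanishes identically.
\end{proposition}

\begin{proof}
\emph{Step 1: a representation formula.} We use a classical formula on the complex light cone (cf.\ \cite{Morimoto}). Let $\mathrm df$ be the $SO(D)$-invariant probability measure on $\mathcal S$. Let $\mathfrak n(j)$ be the dimension of the space of homogeneous harmonic polynomials of degree $j$; it is a polynomial in $j$ of degree $D-2$. Every $Y$ in that space satisfies
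\[
Y(X)=\mathfrak n(j)\int_{\mathcal S}Y(f)\,(\bar f\cdot X)^j\dd f .
\]
Indeed, the integral operator is scalar by Schur's lemma, and its trace is one. In particular $\int|\bar f\cdot e_0|^{2j}\dd f=1/\mathfrak n(j)$ for $e_0\in\mathcal S$. Taking $j$ of order $1/s$ gives
\begin{equation}\label{eq:cap}
\operatorname{meas}\{f:\ 1-|\bar f\cdot e_0|\le s\}\le Cs^{D-2}.
\end{equation}
Let $\|X\|:=\max_{f\in\mathcal S}|\bar f\cdot X|\le|X|$. Summing over $j$ shows that, for $\|X\|<R$, the value $u_n(X)$ is the mean over $f$ of $\mathfrak n(t\partial_t)[u_n(tf)]$ at $t=\bar f\cdot X$. Since $|u_n(tf)|\le1/(R-|t|)$, Cauchy's estimates give
\begin{equation}\label{eq:kernel}
|u_n(X)|\le C\int_{\mathcal S}\big(R-|\bar f\cdot X|\big)^{1-D}\dd f .
\end{equation}
As $|u_n(X_n)|\to\infty$, we must have $\|X_n\|\to R$. Equality in the Cauchy--Schwarz inequality then gives $e\in\mathcal S$.

\emph{Step 2: a bound along the disc.} Write $X=ze+w\bar e+y$ and $f=\alpha e+\beta\bar e+y'$, with $y,y'$ orthogonal to $e$ and $\bar e$. From $f\cdot f=0$ we get $2|\alpha\beta|\le|y'|^2$, hence $|\alpha|+|\beta|\le1$. With $s:=1-|\alpha|$,
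\begin{equation}\label{eq:lie}
|\bar f\cdot X|\le|z|(1-s)+|w|s+|y|\sqrt{2s}.
\end{equation}
Fix $\kappa\in(0,R/3)$. If $0<\eta:=R-|z|\le\kappa$, $|w|\le R-3\kappa$ and $|y|^2\le\kappa\eta$, then $R-|\bar f\cdot X|\ge\eta/2+\kappa s$. By \eqref{eq:cap} and \eqref{eq:kernel},
\begin{equation}\label{eq:disc}
|u_n(ze+w\bar e+y)|\le C_\kappa/\eta .
\end{equation}

\emph{Step 3: blow-up.} The real and imaginary parts of $X_n$ lie in a plane, so $X_n=z_ne_n+w_n\bar e_n$ with $e_n\in\mathcal S$ and $z_n\ge|w_n|$. By \eqref{eq:lie}, $z_n=\|X_n\|$. Hence $z_n\to R$, $w_n\to0$ and $e_n\to e$. After rotations tending to the identity we may assume $e_n=e$. Put $\eta_n:=R-z_n\ge\delta(X_n)$ and
\[
A_n(\zeta,w,y):=\eta_n\,u_n\big((R-\eta_n\zeta)e+w\bar e+\sqrt{\eta_n}\,y\big).
\]
By \eqref{eq:disc}, a subsequence converges on the convex domain $\{|w|<R-3\kappa,\ |y|^2<\kappa\re\zeta\}$ to a function $A$ with $|A|\le C_\kappa/\re\zeta$. We have $A\not\equiv0$, because $|A_n(1,w_n,0)|\ge1$. Since $\Delta=2\partial_z\partial_w+\Delta_y$,
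\[
2\partial_\zeta\partial_wA=\Delta_yA .
\]
Suppose that $Q(Re+w\bar e)$ has an isolated zero $w_0$, and choose $\kappa$ so that $|w_0|<R-3\kappa$. By Hurwitz's theorem in the variable $w$, $A$ vanishes on $\{w=w_0\}$. If $\partial_w^jA$ vanishes there, the equation shows that $\partial_w^{j+1}A(\zeta,w_0,y)$ does not depend on $\zeta$. This derivative tends to zero as $\zeta\to+\infty$, so it vanishes too. By induction $A\equiv0$, a contradiction.
\end{proof}

To apply this to a caloric function $H$ of $N$ space variables, we use the null lift familiar from the Schr\"odinger equation \cite{Duval}. For $m>0$ and $\tau_0\in\C$ set
\begin{equation}\label{eq:lift}
u(X):=H\big(\xi,\tau_0+x_+/m\big)\,e^{-mx_-/2},\qquad X=(\xi,x_1,x_2)\in\C^{N+2},\quad x_\pm:=x_1\pm ix_2 .
\end{equation}
Then $\Delta u=0$. Let $X$ be a maximum point of $\delta|u|$, and let $E$ be the value of $\partial_\tau H/H$ at the corresponding point. The last two components of $\nabla u/u$ at $X$ are $E/m-m/2$ and $i(E/m+m/2)$. Maximality gives $|\nabla u/u|\le1/\delta$, so $\delta m\le\sqrt2$. If $X\neq0$, it gives $\nabla u/u=\bar e/\delta$, where $e=(e',e_1,e_2):=X/|X|$. Consequently
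\begin{equation}\label{eq:first}
|e_1|^2+|e_2|^2=\delta^2\Big(\frac{2|E|^2}{m^2}+\frac{m^2}2\Big),\qquad|e_1^2+e_2^2|=2\delta^2|E| .
\end{equation}

\subsection{Zeros of exponential sums on large discs}

Call a finite sum $\sum c_je^{b_j\cdot\xi}$ with $b_j\in\R^N$ \emph{reduced} if no nonempty subfamily of the $c_j$ has sum zero. The next lemma is a variant of standard arguments on amoebas \cite{FPT}.

\begin{lemma}\label{lem:hit}
Let $Q$ be a product of reduced sums, and suppose that the Minkowski sum $\Pi$ of the convex hulls of their frequencies has nonempty interior.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=2em]
\item For every $f\in\C^N$, the function $w\mapsto Q(f+w\bar f)$ is not identically zero.
\item Let $Q_n$ be products with the same frequencies, whose coefficients converge to those of $Q$. Suppose that $|f_n|\to\infty$, $f_n/|f_n|\to f$, and $Q_n(f_n+w\bar f_n)\ne0$ for $|w|<1$. Then $f$ is real.
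\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each factor has the form $\sum c_je^{\beta_j+w\bar\beta_j}$ with $\beta_j=b_j\cdot f$. Terms with equal $\beta_j$ do not cancel.

(b) Consider one factor, with $\beta_{j,n}:=b_j\cdot f_n$. Along a subsequence, each difference $\beta_{j,n}-\beta_{k,n}$ either converges, or tends to infinity with a limiting direction. Group together the indices with convergent differences. For $w$ outside finitely many lines, the exponentials of one group exceed all others by a factor tending to infinity. The sum over that group, divided by one of its exponentials, tends to a sum as in (a), which is nonzero almost everywhere. Hence, with $\sigma$ the support function of $\Pi$,
\[
|f_n|^{-1}\log|Q_n(f_n+w\bar f_n)|\to\sigma\big((1+\re w)\re f+\im w\,\im f\big)\qquad\text{for a.e.\ }w .
\]
The left sides are harmonic and uniformly bounded above on the unit disc, so the limit is harmonic there. Being a maximum of finitely many affine functions, it equals one of them. By homogeneity, $(s,t)\mapsto\sigma(s\re f+t\im f)$ is linear on $\{s\ge0\}$. Thus $\sigma(\im f)+\sigma(-\im f)=0$, which forces $\im f=0$.
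\end{proof}

\section{Corners}\label{sec:corner}

\begin{theorem}[One corner determines two classes]\label{thm:corner}
Let $p,p'\in\mathcal P_K$, and let $p$ have a corner with centre $x_0$ between the classes $k$ and $l$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that the corner is inner, and that for some $\varepsilon>0$ the cells of $p$ and $p'$ agree in $B(x_0,\varepsilon)$ for all $h<\varepsilon$. Then $\pi_k'=c\pi_k$ and $\pi_l'=c\pi_l$ for some $c>0$. In particular, $p$ is determined if the pairs of classes with an inner corner form a connected graph on $\{1,\dots,K\}$.
\item Suppose that the corner is outer, $K=2$, and $p'$ has compact support. If the cells agree for all $h>0$, then $p'=p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x_0=0$. Put $\theta:=-1$ in case (a) and $\theta:=1$ in case (b). Let $\mu:=\pi_k-\pi_l$, $\nu:=\pi_k'-\pi_l'$, $F:=F_\mu$ and $G:=F_\nu$. By Lemma~\ref{lem:cells} it suffices to show that $\nu$ is a multiple of $\mu$. Suppose that it is not.

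\emph{Step 1: the corner drifts slowly.} With $g(a):=\frac12\big||a|^2-\varrho^2\big|$ we have
\[
F(\xi,\theta T)=e^{\theta T\varrho^2/2}\int e^{\xi\cdot a-Tg(a)}\,\mu(\mathrm da).
\]
Fix $\epsilon>0$ so small that the balls $B(a_i,\epsilon)$ are disjoint and $\mu$ has a constant sign $s_i$ on each. Outside these balls, $g$ has a positive lower bound on $\Sigma$. For real $\xi$ and $T\ge2$ put
\[
\ell_i(\xi,T):=\log\int_{B(a_i,\epsilon)}e^{\xi\cdot a-Tg(a)}\,|\mu|(\mathrm da).
\]
Then $|\nabla_\xi\ell_i-a_i|\le\epsilon$ and $E_i:=-\partial_T\ell_i\ge0$. The lower mass bound at radius $1/T$ gives $|\ell_i(0,T)|\le C\log T$.

For small $\epsilon$, the map $\xi\mapsto(\ell_i-\ell_0)_{i=1}^d$ is a small Lipschitz perturbation of a linear isomorphism. So the equations $\ell_i-\ell_0=i\log2$ have a unique smooth solution $\xi=\beta(T)$. It satisfies $|\beta|\le C\log T$ and $|\beta'|\le C_0\sum E_i$, where $C_0$ depends only on the simplex. For small $\epsilon$ it follows that
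\[
\frac{\mathrm d}{\mathrm dT}\sum_i\big[\ell_i(\beta(T),T)-a_i\cdot\beta(T)\big]\le(d+1)\epsilon|\beta'|-\sum_iE_i\le-\frac{|\beta'|}{2C_0}.
\]
The sum being differentiated is $O(\log T)$. Therefore
\begin{equation}\label{eq:drift}
\int_2^T|\beta'(s)|\dd s\le C\log T .
\end{equation}

Let $P(\xi):=\sum s_i2^ie^{a_i\cdot\xi}$ and $M:=\{P=0\}$. The sum $P$ is reduced, and it has a real zero because both signs occur. Suppose that $T_n\to\infty$ and $\beta_n-\beta(T_n)\to0$, with $\beta_n$ real. The tilted measures defining $\ell_i$ concentrate at $a_i$, and the rest of $\Sigma$ contributes an exponentially small amount. Hence positive multiples of $F(\beta_n+\xi,\theta T_n+\tau)$ converge to $e^{\tau\varrho^2/2}P(\xi)$ on $\C^{d+1}$.

The function $G$ vanishes at the real zeros of these translates in a fixed bounded set, for large $n$. In case (a) this holds because the zeros are visible and correspond to $(y,h)\to(0,0)$. In case (b) it follows from Lemmas~\ref{lem:cells} and~\ref{lem:beyond}. Apply Lemma~\ref{lem:spread} with $Z=M\times\C$. On each compact subset of $\C^{d+1}$, for large $n$,
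\begin{equation}\label{eq:shared}
F(\beta_n+\xi,\theta T_n+\tau)=0\quad\Longrightarrow\quad G(\beta_n+\xi,\theta T_n+\tau)=0 .
\end{equation}

\emph{Step 2: a determinant and its exponential rate.} For $\Xi=(\xi,\xi')\in\C^{2d}$ let
\[
W(\Xi,\tau):=F(\xi,\tau)G(\xi',\tau)-G(\xi,\tau)F(\xi',\tau).
\]
This is the caloric transform of the nonzero measure $\mathfrak m:=\mu\otimes\nu-\nu\otimes\mu$. Let $\lambda$ be the minimum of $|A|^2/2$ over $A\in\supp\mathfrak m$ in case (a), and its maximum in case (b). With $\tilde g(A):=\big||A|^2/2-\lambda\big|$,
\[
U(\Xi,T):=e^{-\lambda\theta T}W(\Xi,\theta T)=\int e^{\Xi\cdot A-T\tilde g(A)}\,\mathfrak m(\mathrm dA),\qquad|U|\le Ce^{C|\Xi|^2}\ \text{ for }\re T\ge1 .
\]
For each $j\ge1$, the entire function $\Xi\mapsto\int_{\{\tilde g<1/j\}}e^{\Xi\cdot A-\tilde g}\dd\mathfrak m$ is nonzero. Choose $\Xi_0$ outside all their zero sets. Then $U(\Xi_0,1+\cdot)$ is the Laplace transform of a finite measure on $[0,\infty)$ whose support contains $0$.

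The Ahlfors--Heins theorem \cite{AH} states that a nonzero bounded holomorphic function $f$ on the right half-plane satisfies $T^{-1}\log|f(T)|\to-c$ as $T\to+\infty$ outside a set $\mathcal E$ with $\int_{\mathcal E}\mathrm dT/T<\infty$. Here $c\ge0$ is the largest number for which $e^{cT}f(T)$ is bounded on the half-plane. By the Paley--Wiener theorem, $c=0$ in our case. Thus
\begin{equation}\label{eq:AH}
\log|U(\Xi_0,T)|=o(T)\qquad(T\to\infty,\ T\notin\mathcal E).
\end{equation}

\emph{Step 3: choice of the noise levels.} Fix $R\ge2$ and $n\ge1$. By \eqref{eq:drift}, if $q>1$ is close enough to $1$, then $\int_I|\beta'|\le1/n$ for infinitely many of the intervals $I=[q^j,q^{j+1}]$. For large $j$, choose $T_0\notin\mathcal E$ in the middle third of such an interval. Put $r:=|I|/3$ and $\mathbf b:=(\beta(T_0),\beta(T_0))$. With $\mathcal N$ taken on $B_R\subset\C^{2d+2}$, define the subharmonic function
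\[
v(T):=\log\mathcal N\Big(e^{-\lambda\theta T}\,W(\mathbf b+\Xi,\theta T+x_+)\,e^{-x_-/2}\Big),\qquad|T-T_0|\le r .
\]
The bound on $U$ gives $v\le C\log^2T_0$.

For a lower bound, let $\mathcal M(s):=\sup_{|\Xi-\mathbf b|\le s}|U(\Xi,T_0)|$, and take $s:=|\mathbf b|+|\Xi_0|+2=O(\log T_0)$. Hadamard's three circles theorem gives $\mathcal M(s)^2\le\mathcal M(1)\mathcal M(s^2)$. Together with \eqref{eq:AH}, this yields $v(T_0)\ge\log\mathcal M(1)\ge-o(T_0)$. Hence $v\le v(T_0)+a$ on the disc, where $0<a=o(r)$ as $j\to\infty$.

Let $T_*$ maximize $v(T)-8a(T-T_0)^2/r^2$ on $[T_0-r,T_0+r]$. Then $|T_*-T_0|\le r/2$ and $v(T_*)\ge v(T_0)$. Put $b:=16a(T_*-T_0)/r^2$. On the disc $|z|\le r/2$, the subharmonic function
\[
v(T_*+z)-v(T_*)-\re\big(bz+8az^2/r^2\big)
\]
is at most $7a$, and it is nonpositive for real $z$. Harmonic measure in the two half-discs bounds it by $Ca|\im z|/r$. Therefore $v(T_*+z)\le v(T_*)+Ca|z|/r$. Fix $j$ so large that $T_*\ge n$ and $Ca/r\le n^{-2}$. Set $T_n:=T_*$ and $\beta_n:=\beta(T_0)$, so that $|\beta_n-\beta(T_n)|\le1/n$.

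\emph{Step 4: a nonzero limit.} Let $W_n(\Xi,\tau)$ be a multiple of $W((\beta_n,\beta_n)+\Xi,\theta T_n+\tau)$, and let $u_n$ be its lift \eqref{eq:lift} with $\tau_0=0$ and $m=1$. Choose the multiple so that $\mathcal N(u_n)=1$. By Step 3,
\begin{equation}\label{eq:flat}
\delta(X)\,\big|e^{-\lambda z}\,W_n(\Xi,x_++z)\,e^{-x_-/2}\big|\le e^{1/n}\qquad(X\in B_R,\ |z|\le n).
\end{equation}
By Cauchy's estimate in $z$, the quotient $E=\partial_\tau W_n/W_n$ is bounded at the maximum points $X_n$ of $\delta|u_n|$.

Put $Q(\Xi):=P(\xi)P(\xi')$. A unit vector $e'\in\C^{2d}$ with $e'\cdot e'=0$ is never real. So Lemma~\ref{lem:hit} provides $R_0$ such that, for $R\ge R_0$ and all such $e'$, the function $Q(Re'+w\bar e')$ has an isolated zero in $|w|<R$. Take $R\ge R_0$. If a subsequence of $X_n$ converged to a boundary point $Re$, then \eqref{eq:first} would give $e_1=e_2=0$. In view of \eqref{eq:shared}, this contradicts Proposition~\ref{prop:ray}.

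Hence the $X_n$ stay in a compact subset of $B_R$. By \eqref{eq:flat}, a subsequence of $W_n$ converges on $B_R\times\C\subset\C^{2d+1}$ to a nonzero caloric function. By \eqref{eq:flat} and Liouville's theorem, the limit is $e^{\lambda\tau}\Psi(\Xi)$. Thus $\Psi\not\equiv0$ is antisymmetric in $(\xi,\xi')$, and
\begin{equation}\label{eq:Psi}
\Delta\Psi=2\lambda\Psi,\qquad\Psi=0\ \text{ on }\{Q=0\}.
\end{equation}

\emph{Step 5: contradiction.} For $R\ge R_0$, let $\mathcal X_R$ be the space of solutions of \eqref{eq:Psi} on $B_{2R}$. It is finite-dimensional. Otherwise it would contain, for each $n$, a nonzero $\Psi_n$ vanishing to order $n$ at the origin. The argument of Step 4, applied to the normalized lifts of $e^{\lambda\tau}\Psi_n$, would then give a nonzero limit vanishing to infinite order.

The antisymmetric parts of the $\mathcal X_R$ decrease with $R$, and they are nonzero by Steps 3 and 4 at radius $2R$. So they have a nonzero element $\Psi$ in common. It lies in the finite-dimensional space $\mathcal X$ of entire solutions of \eqref{eq:Psi}.

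The space $\mathcal X$ is invariant under the $\mathsf T_j$ acting on $\xi$. It is also invariant under $\Delta_\xi$: this operator preserves vanishing on $\C^d\times M$, and on $\mathcal X$ it equals $2\lambda-\Delta_{\xi'}$, which preserves vanishing on $M\times\C^d$. For fixed $\xi'$, apply Proposition~\ref{prop:model} to the space of slices of elements of $\mathcal X$. It gives $\Psi(\xi,\xi')=P(\xi)\varphi(\xi')$. Since $\Psi(\xi,\xi)=0$, we obtain $\Psi\equiv0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $K=2$ and $n\ge d+1$. For almost every $(x_1,\dots,x_n)\in(\R^d)^n$ and every labelling of these points that uses both classes, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{(Training sets and clusters.)} Let $0\le2r<\min_{i\neq j}|x_i-x_j|$. Suppose that the support of each class is the union of the closed balls of radius $r$ about its points, and that the bound in Definition~\ref{def:corner}(d) holds at each point of the support. Then the law is determined. This covers arbitrary positive weights when $r=0$, and arbitrary densities bounded below when $r>0$.
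\item \emph{(Polytopes.)} Suppose that the classes have disjoint supports, whose joint convex hull has the $x_i$ as its vertices, with the given labels and with the lower mass bound at each $x_i$. Then no other compactly supported law has the same Bayes cells.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely, any $d+1$ of the points form a generic simplex and no $d+2$ are cospherical. The Delaunay triangulation has a connected edge graph containing all the points, so one of its simplices carries both labels. Reducing the radius of its circumsphere by $r$ gives an inner corner, whose contact simplex is similar to the original one. For (b), use the farthest-point Delaunay triangulation, which contains all vertices of the polytope, to obtain an outer corner.
\end{proof}

\begin{remark}[Any patch suffices]
Suppose that the two classes of $p$ are compact and convexly separated. By \cite[Theorem 5.1]{Boz}, the log-odds have a positive derivative in a fixed direction, so the interface is a connected analytic hypersurface in $(y,h)$. If $G$ vanishes on an open piece of it, then $G$ vanishes on all of it. In Theorem~\ref{thm:corner} it is then enough that the cells agree in an arbitrarily small neighbourhood of one interface point $(y,h)$, however large $h$ is.
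\end{remark}

\section{Generic data}\label{sec:generic}

We now remove the corner and the lower mass bound, at the price of a less explicit condition on the law.

\begin{theorem}[Open and dense determination]\label{thm:open}
Let $p^*\in\mathcal P_K$ have finitely many atoms, all in one generic lattice. Suppose that each class has an atom in the interior of the convex hull of that class. Then every law in some neighbourhood of $p^*$ in $\mathcal P_K$ is determined. Consequently, the determined laws contain an open and dense subset of $\mathcal P_K$.
\end{theorem}

Fix two classes of $p^*$ and write $F:=F_{\pi_k^*-\pi_l^*}=\sum_jc_je^{\xi\cdot a_j+\tau|a_j|^2/2}$. By Lemma~\ref{lem:lattice}, the Delaunay subdivision of the $a_j$ is a triangulation. Its simplices are generic. Let $a_0$ be an interior atom. Put the origin in the open Voronoi cell of $a_0$, at distinct distances from all the $a_j$.

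\begin{lemma}\label{lem:Z}
For large $T_0$ the following hold.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=2em]
\item The set $Z:=\{F=0\}\cap\HH_{T_0}$ is connected and consists of regular zeros.
\item For each compact $L\subset\{\re\tau<-T_0\}$ there is $R_L$ such that $w\mapsto F(f+w\bar f,\tau)$ has an isolated zero in $|w|<1$ whenever $\tau\in L$ and $|f|\ge R_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a set $I$ of atoms lies in no Delaunay simplex. Then $\max_{i\in I}|y-a_i|^2-\min_j|y-a_j|^2$ is a positive, convex, piecewise affine function of $y$, so it has a positive minimum. With $T=-\re\tau$ and $y=\re\xi/T$, the terms of $F$ have moduli proportional to $|c_j|e^{-T|y-a_j|^2/2}$. Fix a small $\epsilon>0$. For large $T_0$, every point of $\HH_{T_0}$ is then \emph{attached} to some Delaunay simplex $S$, in the sense that the terms outside $S$ have total modulus at most $\epsilon$ times that of the largest term.

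Let $F_S$ be the sum of the terms in $S$. By affine independence, $|F_S|+|\nabla_\xi F_S|$ is at least a fixed multiple of the largest term. At a zero of $F$ attached to $S$, the gradient $\nabla_\xi F$ is therefore comparable to that term, and the zero is regular.

Move the origin for the moment to the circumcentre of $S$, so that $F_S=e^{\tau\varrho^2/2}P_S(\xi)$. As $\re\tau$ decreases, the other terms decay exponentially relative to those in $S$. Rouch\'e's theorem on a fixed small disc in the gradient direction continues the zero along a path in $Z$. On this path $\re\tau\to-\infty$, and $\xi$ tends to a point of $M_S:=\{P_S=0\}$. The set $M_S$ is smooth and connected, and $e^{-\tau\varrho^2/2}F\to P_S$ uniformly in $\im\tau$. So any two such paths can be joined in $Z$.

Finally, let $S$ and $S'$ share an edge. For large $T$, there are zeros over the Voronoi facet dual to that edge at which all but its two terms are negligible. They are attached to both simplices. Since $d\ge2$, this connects all of $Z$.

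(b) Increase $T_0$ so that each coefficient $c_je^{\tau|a_j|^2/2}$ exceeds in modulus the sum of the moduli of those with larger $|a_j|$. Then $F(\cdot,\tau)$ is reduced, and it does not vanish identically on any of the discs.

Suppose that there are no zeros for some $\tau_n\to\tau$ and $|f_n|\to\infty$. By Lemma~\ref{lem:hit}, we may assume that $f_n/|f_n|\to f\in\R^d$. Put $w=-1+z/|f_n|$. The discs exhaust $\{\re z>0\}$. Along a subsequence the functions converge to $\sum c_j'e^{z\,a_j\cdot f}$, with $|c_j'|=|c_je^{\tau|a_j|^2/2}|$. For small $\re z>0$, the term of $a_0$ dominates. For large $\re z$, the frequency $\max_ja_j\cdot f$ dominates, and it exceeds $a_0\cdot f$ because $a_0$ is interior. Apply the argument principle on tall rectangles, whose horizontal sides make a bounded contribution. It gives a zero with $\re z>0$, contradicting Hurwitz's theorem.
\end{proof}

In Section~\ref{sec:corner}, growth in $\tau$ was controlled by the choice of noise levels. Here the interior atom allows us to treat arbitrary growth in $\tau$.

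\begin{proposition}\label{prop:compact}
Let $F_n\to F$ on $\HH_{T_0}$, and let $H_n\not\equiv0$ be caloric there. Suppose that, for each compact set and all large $n$, $H_n$ vanishes at the zeros of $F_n$ in that set. Then suitable multiples of a subsequence of $H_n$ converge on $\HH_{T_0}$ to a nonzero caloric function vanishing on $Z$.
\end{proposition}

\begin{proof}
Let $\DD=\{|\tau-\tau_c|<r\}$ have closure in $\{\re\tau<-T_0\}$, and let $R\ge2R_{\bar\DD}$. It suffices to obtain a nonzero limit on $B_R\times\DD$. Indeed, the normalizing constants for nested domains are then comparable, and a diagonal argument applies. The limit vanishes on $Z$ by Hurwitz's theorem.

On $\DD$ define
\[
\rho:=1-|\tau-\tau_c|^2/r^2,\qquad\phi:=\frac r{8\rho^2},\qquad m:=m_0+\rho^{-3/2}.
\]
As $\rho\to0$, we have $|\nabla\phi|\sim m^2/2$, $|\nabla m|=o(m^2)$ and $m=o(\phi)$. Choose $m_0$ so large that $4R|\nabla m|\le m^2$ on $\DD$, and that the closed $3R/m_0$-neighbourhood of $\DD$ lies in $\{\re\tau<-T_0\}$.

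Let $u_{n,\tau}$ be the lift \eqref{eq:lift} of $H_n$ with base point $\tau$ and parameter $m(\tau)$. Since $m=o(\phi)$, the function
\[
(X,\tau)\longmapsto\delta(X)\,|u_{n,\tau}(X)|\,e^{-\phi(\tau)}
\]
attains its maximum on $B_R\times\DD$, at a point $(X_n,\tau_n)$. Normalize $H_n$ so that the maximum is one. Write $\delta_n:=\delta(X_n)$ and $m_n:=m(\tau_n)$, and let $E_n$ be the corresponding value of $\partial_\tau H_n/H_n$. Stationarity in $\tau$ gives
\[
\big||E_n|-|\nabla\phi(\tau_n)|\big|\le2R\,|\nabla m(\tau_n)|\,\big(|E_n|/m_n^2+1\big).
\]
After passing to a subsequence, $\tau_n\to\tau_\infty\in\bar\DD$ and there are two cases. Either $m_n$ converges and $E_n$ is bounded, or $m_n\to\infty$ and $|E_n|\sim m_n^2/2$.

Suppose that $\delta_n\to0$ along a subsequence, with $X_n\to Re$. Proposition~\ref{prop:ray} applies to $e^{-\phi(\tau_n)}u_{n,\tau_n}$ and $Q_n(X):=F_n(\xi,\tau_n+x_+/m_n)$. In particular $e\cdot e=0$. In the first case, \eqref{eq:first} gives $e_1=e_2=0$. In the second case, \eqref{eq:first} gives
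\[
|e_1|^2+|e_2|^2=|e_1^2+e_2^2|=|e'\cdot e'|\le|e'|^2 .
\]
In both cases $|e'|^2\ge\frac12$, and the limit of $Q_n$ on the disc $Re+w\bar e$ is $F(Re'+w\bar e',\tau_\infty)$. By Lemma~\ref{lem:Z}(b), this limit has an isolated zero in $|w|<R$, contradicting Proposition~\ref{prop:ray}.

Hence $\delta_n$ is bounded below. As $\delta_nm_n\le\sqrt2$, the points $(X_n,\tau_n)$ stay in a compact subset of $B_R\times\DD$. The normalization gives $|H_n(\xi,\tau)|\le e^{\phi(\tau)}/(R-|\xi|)$, so a subsequence of $H_n$ converges on $B_R\times\DD$. A further subsequence of $u_{n,\tau_n}$ converges on $B_R$ to a nonzero function. That function cannot vanish identically near $X=0$, so the limit of $H_n$ is nonzero.
\end{proof}

\begin{proposition}\label{prop:unique}
Every caloric function on $\HH_{T_0}$ that vanishes on $Z$ is a multiple of $F$.
\end{proposition}

\begin{proof}
The space $\mathcal X$ of such functions is finite-dimensional. Otherwise, Proposition~\ref{prop:compact} with $F_n=F$ would apply to elements vanishing to order $n$ at a fixed point.

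Let $\Lambda$ be the lattice in Theorem~\ref{thm:open}. Translations of $\xi$ by $2\pi i\Lambda^*$ preserve $\mathcal X$ and $\C F$. If $\mathcal X\ne\C F$, choose $H\in\mathcal X\setminus\C F$ that is a joint eigenvector modulo $\C F$. If its multipliers differ from those of $F$, adding a multiple of $F$ makes it a joint eigenvector. If they agree, then $H-(b\cdot\xi)F$ has those multipliers exactly, for some $b\in\C^d$. The function $\xi F+\tau\nabla_\xi F$ is caloric. In both cases, Laurent expansion therefore gives
\[
H=b\cdot(\xi F+\tau\nabla_\xi F)+\sum_\omega\alpha_\omega\,e^{\omega\cdot\xi+\tau\,\omega\cdot\omega/2},
\]
where $\omega$ runs over a coset of $\Lambda$ in $\C^d$.

Move the origin to the circumcentre of a Delaunay simplex $S$, with circumradius $\varrho$; the expansion keeps its form. Subtract a multiple of $F$ so that $\alpha_a=0$ for one vertex $a$ of $S$. Let $E$ be the smallest value of $\re(\omega\cdot\omega)$ with $\alpha_\omega\ne0$, counting also the value $\varrho^2$ if $b\ne0$. Only finitely many $\omega$ lie below any given level.

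For each $\xi\in M_S$, there are points $(\xi+O(e^{c\tau}),\tau)\in Z$ as $\tau\to-\infty$, with $c>0$. Evaluate $e^{-E\tau/2}H=0$ at these points. We obtain
\[
\tau\,\psi_*(\xi)+\sum_se^{is\tau/2}\psi_s(\xi)\to0,\qquad\psi_s(\xi):=\sum_{\omega\cdot\omega=E+is}\alpha_\omega e^{\omega\cdot\xi}.
\]
Here the sums are finite, $\psi_*=b\cdot\nabla P_S$ if $E=\varrho^2$, and $\psi_*=0$ otherwise. Hence $\psi_*$ and all $\psi_s$ vanish on $M_S$. By Proposition~\ref{prop:model}, they are multiples of $P_S$. Since $\alpha_a=0$, every $\psi_s$ is zero. Also, $b\cdot\nabla P_S\in\C P_S$ only if $b=0$. This contradicts the choice of $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Call two classes of $p^*$ adjacent if they have atoms sharing a facet in the Voronoi diagram of all the atoms. The resulting graph is connected. For adjacent $k,l$, the function $F$ has a visible zero $\zeta_0\in Z$, near an interior point of such a facet and at small $h$.

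Let $p^n\to p^*$ in $\mathcal P_K$, and let $\tilde p^n$ have the same cells as $p^n$. Let $F_n$ and $G_n$ be the transforms of $\pi^n_k-\pi^n_l$ and $\tilde\pi^n_k-\tilde\pi^n_l$. For large $n$, the real zeros of $F_n$ in a fixed neighbourhood of $\zeta_0$ are visible. By Lemmas~\ref{lem:cells}, \ref{lem:spread} and~\ref{lem:Z}(a), $G_n$ vanishes at the zeros of $F_n$ in any compact subset of $\HH_{T_0}$ for large $n$.

Fix $\zeta_1\in\HH_{T_0}\setminus Z$ and put $H_n:=G_n-F_n\,G_n(\zeta_1)/F_n(\zeta_1)$. If $H_n\not\equiv0$ for infinitely many $n$, Propositions~\ref{prop:compact} and~\ref{prop:unique} give a nonzero multiple of $F$ that vanishes at $\zeta_1$, which is impossible. So $G_n$ is a multiple of $F_n$ for large $n$. By Lemma~\ref{lem:cells}, the connectedness of the graph and the normalization of mass, $\tilde p^n=p^n$ for large $n$. As $\mathcal P_K$ is metrizable, this proves the first assertion.

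Any law can be approximated by laws with finitely many atoms in $\Lambda/N$, where $\Lambda$ is a fixed generic lattice and different classes use different sites. Adding to each class $d+1$ atoms of small mass around one of its atoms gives a law $p^*$ as in the statement. Such laws are therefore dense.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For data with a generic corner, and for an open and dense set of data laws, passing from the exact diffusion model to its speciation partition loses no information. The partition fixes the data law, and through it the score, the committors and the ODE basins. For convexly separated classes with a corner, any small patch of the interface in $(y,h)$ already does so.

The results are uniqueness statements for exact partitions. They give no rate of stability and no bound on the size of the neighbourhoods in Theorem~\ref{thm:open}. We have also not classified the laws that are not determined. Proposition~\ref{prop:trapezoid} shows that mirror symmetry and independent coordinates do not exhaust them. The simplest case left open in general is that of two disjoint balls carrying arbitrary densities, whose supports have no corner.

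\end{document}
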